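# Gaussian Approximation and Concentration of Backward Stochastic Gradient Descent under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic gradient descent (SGD) with constant learning rate $\gamma$, run once through adaptively collected data in reverse chronological order. The model is well specified, the losses are smooth and convex, and the scores have four moments. The experimenter chooses among finitely many actions, each informative about its own subspace of parameters. The rule for choosing them is arbitrary and unknown. Call a period a *sweep* if the actions used at least $1/\gamma$ times in it cover all directions. From a bounded starting point and after order $\log(1/\gamma)$ sweeps, the error multiplied by $\sqrt{2/\gamma}$ is standard normal up to $O(\sqrt\gamma)$ in Wasserstein distance and $O(\sqrt\gamma\log(1/\gamma))$ over convex sets. These bounds are uniform over sampling rules and hold at any later random sample size. No convergence of the design and no rate of exploration is required. We also prove a Nagaev-type inequality that is uniform in time. Finally, in a Gaussian model with three actions, every estimator that does not know the sampling rule has worst-case approximation error at least $e^{-16J}$ after $J$ sweeps. Logarithmically many sweeps are therefore necessary for any such method.

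## 1 Introduction

Online systems usually choose their own data. A bandit algorithm favors the arms that have paid well, a rating system pairs players it believes to be equally strong, and an experimenter stops when the results look convincing. This feedback can destroy asymptotic normality, even for least squares [Lai and Wei, 1982]. Uncertainty quantification for online learning has to survive it.

Let $g_k(\theta)$, $\theta\in\mathbb R^d$, be the loss of the $k$-th observation, and let $\theta^*$ be the true parameter. One SGD step with learning rate $\gamma$ is the map

$$F_k(\theta)=\theta-\gamma\nabla g_k(\theta).$$

The usual iterate is $\theta_n=F_n\circ\cdots\circ F_1(\theta_0)$. For i.i.d. data and a strongly convex objective, Wei et al. [2025] proved that $(\theta_n-\theta^*)/\sqrt\gamma$ is within $O(\sqrt\gamma)$ of $\mathcal N(0,\Gamma)$ over convex sets once $n\gamma\gtrsim\log n$. Here $A\Gamma+\Gamma A=S$, where $A$ is the Hessian and $S$ is the covariance of the gradient noise. They also proved a Nagaev-type tail bound.

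To calibrate their logistic simulation, they use the fact that $A=S$ in a well-specified likelihood model, so that $\Gamma=\mathbf I_d/2$. This covariance does not depend on the design. One might hope that the Gaussian approximation therefore persists when the design is chosen adaptively. For $\theta_n$ it does not, even in dimension one (Proposition 6.2).

We show that it does persist if the observations are processed in the opposite order. Define

$$\Phi_{k,n}=F_{k+1}\circ\cdots\circ F_n,\qquad \Phi_n=\Phi_{0,n},\qquad \hat\theta_n=\Phi_n(\vartheta),\tag{1}$$

where $\vartheta$ is a starting point. This *backward SGD* stores the data and makes one pass, from the newest observation to the oldest.

The order matters for the following reason. Whichever action is chosen, one step nearly preserves the law $\mathcal N(\theta^*,\gamma\mathbf I_d/2)$. In the forward order this is of no use, because the action depends on the point to which the step is applied. In the backward order $\Phi_k=\Phi_{k-1}\circ F_k$, so the new step acts first. The image of the Gaussian law under $\Phi_k$ is then nearly a measure-valued martingale, under every sampling rule.

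The difficulty is to add up the one-step errors. A rule may neglect one direction for an arbitrarily long time while nonlinear errors arise in the others. The maps then have no contraction rate in $n$. We prove that the total influence of all steps is nevertheless bounded by a constant.

### 1.1 Contributions

The first three results hold under Assumptions 2.1–2.3: smooth convex losses, the information identity with four moments, and finitely many actions, each with curvature on its own subspace.

- **Bounded total influence.** The worst-case influences of the observations on $\hat\theta_n$ have a bounded sum, uniformly over action sequences and small $\gamma$ (Theorem 3.1). Backward SGD therefore converges almost surely under every sampling rule. It forgets its starting point exactly when the actions used infinitely often cover all directions (Theorem 2.4).
- **A Berry–Esseen bound uniform over sampling rules.** After order $\log(1/\gamma)$ sweeps from a bounded starting point,
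$$\sqrt{2/\gamma}\,(\hat\theta_\tau-\theta^*)\approx\mathcal N(0,\mathbf I_d)$$
for any random sample size $\tau$ (Theorem 3.4). The Wasserstein rate $\sqrt\gamma$ is optimal. The rate over convex sets has one extra logarithm. No covariance matrix is estimated.
- **A time-uniform Nagaev inequality.** The tail bound $\gamma^{p-1}\epsilon^{-p}+e^{-c\epsilon^2/\gamma}$ holds up to a constant for all sample sizes at once, after allowing for the starting point (Theorem 4.1).
- **A lower bound for all estimators.** In a linear Gaussian model with three actions, no estimator that is ignorant of the sampling rule has error below $e^{-16J}$ after $J$ sweeps (Theorem 6.1). In that model the condition $n\gamma\gtrsim\log n$ is necessary for polynomial accuracy, whatever the algorithm.

Section 5 applies the theory to logistic regression with bounded covariates and to Elo ratings, for sample sizes up to exponential in $1/\gamma$.

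### 1.2 Other related works

**Constant learning rates.** The Gaussian limit goes back to Pflug [1986]; see also Dieuleveut et al. [2020]. Recent quantitative results include Wang et al. [2026], Keslin and Wu [2026] and, for Markovian noise, Seo [2026]. Chee et al. [2023] proposed confidence intervals whose width is determined by the learning rate. Shen et al. [2026] treat inference for SGD with dependent data, assuming that the second-moment matrices of the design have limits. These works use the forward order.

**Adaptively collected data.** Lai and Wei [1982] obtain normality when the design matrix has a deterministic normalization. Lai and Siegmund [1983] obtain uniform normality for one autoregressive parameter by stopping at a fixed amount of information. Hadad et al. [2021] and Zhang et al. [2021] reweight the data using known sampling probabilities.

The closest precedent is the $W$-decorrelation of Deshpande et al. [2018], developed by Khamaru et al. [2021] and Ying et al. [2023]. For the squared loss, (1) started at the least-squares estimate is essentially that estimator, so we claim no novelty for the linear construction. What is new here is the treatment of nonlinear losses, with an error bound free of any exploration rate or horizon, and the lower bound on the approximation error.

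**Backward iteration.** The martingale above is an approximate version of that of Furstenberg [1963]. Convergence of backward compositions is the basis of Letac's principle and of coupling from the past; see Propp and Wilson [1996] and Diaconis and Freedman [1999]. Jain et al. [2021] reverse the data within buffers to remove bias in linear system identification. Theorem 3.1 is related to the finite length of trajectories of relaxed projections [Güntürk and Thao, 2019]. We need a version that is uniform as the step size vanishes and has a supremum inside the sum.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb E_k$ for expectation given $\mathcal F_k$. The vector $Y\sim\mathcal N(0,\mathbf I_d)$ has density $\varphi$ and is independent of the data. For a random vector $W$, put

$$d_W(W)=\sup_{f\ 1\text{-Lipschitz}}|\mathbb Ef(W)-\mathbb Ef(Y)|,\qquad d_C(W)=\sup_{K\text{ convex Borel}}|\mathbb P(W\in K)-\mathbb P(Y\in K)|.$$

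Throughout, $s=\sqrt{\gamma/2}$ and $b=\lceil1/\gamma\rceil$. The positive constants $C,c,\gamma_0,\Lambda$ and $\rho<1$ depend only on $d$, the subspaces $V_a$, and the numbers $L,\mu,p,M_p$ introduced below. They never depend on the sampling rule. The upper bounds are stated for $0<\gamma\le\gamma_0$, where $\gamma_0\le\min\{1/2,1/(2L)\}$.

## 2 Almost sure convergence

There are $N$ actions. Action $a$ is associated with a subspace $V_a\subseteq\mathbb R^d$, with orthogonal projection $P_a$. On a filtration $(\mathcal F_k)_{k\ge0}$, the action $a_k$ is $\mathcal F_{k-1}$-measurable and the loss $g_k$ is $\mathcal F_k$-measurable. Put $Z_k=\nabla g_k(\theta^*)$ and $H_k=\nabla^2g_k(\theta^*)$. All assumptions hold almost surely.

**Assumption 2.1** (Smooth convex losses)**.** *Each $g_k$ is twice continuously differentiable, and for all $\theta$,*

$$\nabla g_k(\theta)\in V_{a_k},\qquad 0\preceq\nabla^2g_k(\theta)\preceq LP_{a_k},\qquad\|\nabla^2g_k(\theta)-H_k\|\le L|\theta-\theta^*|.$$

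**Assumption 2.2** (Information identity)**.** *For some $p\ge4$,*

$$\mathbb E_{k-1}Z_k=0,\qquad\mathbb E_{k-1}Z_kZ_k^\top=\mathbb E_{k-1}H_k,\qquad\mathbb E_{k-1}|Z_k|^p\le M_p^p.$$

The two identities hold for the negative conditional log-likelihood of a regular, well-specified model. The information $\mathbb E_{k-1}H_k$ may depend on the whole past.

**Assumption 2.3** (Curvature of each action)**.** *There is $\mu>0$ such that, whenever $I$ consists of $b$ successive uses of the same action $a$,*

$$\frac1b\sum_{k\in I}\nabla^2g_k(t_k)\succeq\mu P_a\qquad\text{for all points }t_k\in\mathbb R^d.$$

This assumption says nothing about when or how often an action is used. It holds whenever $\nabla^2g_k\succeq\mu P_{a_k}$. One example is a generalized linear loss $\psi(x_{a_k}^\top\theta)-y_kx_{a_k}^\top\theta$ with $V_a=\mathbb Rx_a$ and $\psi''$ bounded away from zero. When $N=1$ and $V_1=\mathbb R^d$, the assumption is a persistent excitation condition, and the covariates may vary continuously.

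We measure progress in *sweeps*. Let $\sigma_0=0$. Let $\sigma_j$ be the first time $n$ at which the subspaces of the actions used at least $b$ times during $(\sigma_{j-1},n]$ span $\mathbb R^d$, with $\sigma_j=\infty$ if there is no such time. These stopping times are observable. A sweep can be arbitrarily long, and different sweeps can rely on different actions.

**Theorem 2.4** (Convergence)**.** *Under Assumptions 2.1–2.3, almost surely $\Phi_n$ converges locally uniformly to a map $\Phi_\infty$. This map is constant if and only if the subspaces of the actions used infinitely often span $\mathbb R^d$.*

We write $\hat\theta_\infty=\Phi_\infty(\vartheta)$.

## 3 CLT and Berry–Esseen theorem

### 3.1 Influence of one observation

Wei et al. [2025] control the effect of one observation by a dependence measure that decays geometrically in time. No such decay is available here. We use instead

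$$w_k=\gamma\sup_{t_1,\dots,t_{k-1}}\big\|(\mathbf I_d-\gamma\nabla^2g_1(t_1))\cdots(\mathbf I_d-\gamma\nabla^2g_{k-1}(t_{k-1}))P_{a_k}\big\|.$$

The variable $w_k$ is $\mathcal F_{k-1}$-measurable and at most $\gamma$. By the chain rule,

$$\gamma\|D\Phi_{k-1}(\theta)P_{a_k}\|\le w_k,\qquad|\Phi_{k-1}(\theta+\gamma z)-\Phi_{k-1}(\theta)|\le w_k|z|\quad(z\in V_{a_k}).\tag{2}$$

Every $F_k$ is 1-Lipschitz.

**Theorem 3.1** (Bounded total influence)**.** *Under Assumptions 2.1 and 2.3, $\sum_{k\ge1}w_k\le\Lambda$. On the event $\{\sigma_J<\infty\}$, the map $\Phi_{\sigma_J}$ is $\rho^J$-Lipschitz.*

**Remark** (Role of the supremum)**.** In a backward pass, $\nabla^2g_j$ is evaluated at a point that depends on later data. The supremum in $w_k$ removes this dependence on the future.

### 3.2 Approximate invariance of the Gaussian law

In the coordinates $\theta=\theta^*+sy$, the maps $F_k$ and $\Phi_k$ become

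$$T_k(y)=y-\sqrt{2\gamma}\,\nabla g_k(\theta^*+sy),\qquad\Psi_k=T_1\circ\cdots\circ T_k.$$

Put $R=\sqrt{32\log(1/\gamma)}$. The next lemma shows that the one-step error is small and involves only derivatives along $V_{a_k}$.

**Lemma 3.2** (One step)**.** *Under Assumptions 2.1 and 2.2, there is an $\mathcal F_{k-1}$-measurable field $\mathcal D_k:\mathbb R^d\to V_{a_k}$ such that*

$$\mathbb E_{k-1}[u(T_kY)-u(Y)]=-\int\nabla u(z)^\top\mathcal D_k(z)\,dz$$

*for every $\mathcal F_{k-1}$-measurable $C^1$ function $u$ with bounded gradient. Moreover,*

$$|\mathcal D_k(z)|\le C\gamma^{3/2}(1+|z|^2)\varphi(z)\mathbf 1_{|z|\le R}+e_k(z),\qquad e_k\ge0,\qquad\int e_k\le C\gamma^2R^3.$$

Combined with Theorem 3.1, this gives a bound that requires no exploration at all.

**Proposition 3.3** (Gaussian starting point)**.** *Under Assumptions 2.1–2.3, every bounded stopping time $\sigma$ satisfies*

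$$d_W(\Psi_\sigma Y)\le C\sqrt\gamma,\qquad d_C(\Psi_\sigma Y)\le C\sqrt\gamma\log(1/\gamma).$$

### 3.3 Non-asymptotic Gaussian approximation

Sweeps are needed only to replace the Gaussian starting point by the actual one.

**Theorem 3.4** (Berry–Esseen bound under adaptive sampling)**.** *Suppose that Assumptions 2.1–2.3 hold. Let $\tau\in\mathbb N\cup\{\infty\}$ and $\vartheta\in\mathbb R^d$ be arbitrary random variables, which may depend on all the data. For $J\ge1$, put*

$$W=\sqrt{2/\gamma}\,(\hat\theta_\tau-\theta^*),\qquad\mathcal A=\{\sigma_J\le\tau,\ \sigma_J<\infty\},\qquad\eta=\rho^J\Big(1+\frac{\mathbb E|\vartheta-\theta^*|}{\sqrt\gamma}\Big).$$

*Then*

$$d_C(W)\le C\sqrt\gamma\log(1/\gamma)+C\sqrt\eta+\mathbb P(\mathcal A^c).$$

*If $\mathbb P(\mathcal A)=1$, then also $d_W(W)\le C\sqrt\gamma+C\eta$.*

**Remark** (Number of sweeps)**.** Suppose that $\mathbb P(\mathcal A)=1$. If $\mathbb E|\vartheta-\theta^*|=O(1)$, then $J\ge C\log(1/\gamma)$ gives $\eta=O(\gamma)$, and the first term dominates each bound. If a preliminary estimate gives $\mathbb E|\vartheta-\theta^*|=O(\sqrt\gamma)$, the CLT holds as $\gamma\to0$ and $J\to\infty$, however slowly $J$ grows.

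**Remark** (Confidence sets of fixed width)**.** The ball with center $\hat\theta_n$ and squared radius $\gamma\chi^2_{d,1-\alpha}/2$ requires no variance estimate. Suppose that $\sigma_J<\infty$ almost surely. Let $\tau$ be the first $n\ge\sigma_J$ at which the ball misses $\theta^*$, and let $\tau=\sigma_J$ if there is none. The theorem shows that the balls cover $\theta^*$ *simultaneously for all $n\ge\sigma_J$* with probability $1-\alpha$, up to the stated error.

**Remark** (Limitations)**.** The learning rate is fixed before the data are seen, so the ball does not shrink with $n$. The estimator is not claimed to be efficient. The constants can grow quickly with $N$ and $d$. We do not know whether the logarithm in the bound on $d_C$ can be removed.

## 4 Concentration of the tail probability

Let $\Xi_k=\sup_{n\ge k}|\Phi_{k,n}(\theta^*)-\theta^*|$. By Theorem 3.1,

$$|\hat\theta_n-\theta^*|\le\Xi_0+\rho^J|\vartheta-\theta^*|\qquad\text{for all }n\ge\sigma_J.$$

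**Theorem 4.1** (Time-uniform Nagaev inequality)**.** *Under Assumptions 2.1–2.3, for all $k\ge0$ and $\epsilon>0$,*

$$\mathbb P(\Xi_k>\epsilon\mid\mathcal F_k)\le\frac{C\gamma^{p-1}}{\epsilon^p}+C\exp\Big(-\frac{c\epsilon^2}\gamma\Big).$$

*In particular $\mathbb E_k\Xi_k\le C\sqrt\gamma$. If $|Z_j|\le M_p$ for all $j$, the polynomial term can be dropped.*

**Remark** (Rate of the tail bound)**.** The two terms have the same form as in the i.i.d. bound of Wei et al. [2025] for a single $n$. The supremum over $n$ costs only a constant. The proof does not use the second identity in Assumption 2.2.

## 5 Logistic regression and Elo ratings

The logistic loss violates Assumption 2.3, because its curvature vanishes at infinity. Theorem 4.1 lets us localize it without changing the algorithm.

**Corollary 5.1.** *Let $\psi(t)=\log(1+e^t)$ and $g_k(\theta)=\psi(x_k^\top\theta)-y_kx_k^\top\theta$ for $k\le n$. Given $\mathcal F_{k-1}$ and $x_k$, let $y_k$ be Bernoulli with mean $\psi'(x_k^\top\theta^*)$. Suppose that, for some $B,\mu_0>0$,*

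$$x_k\in V_{a_k},\qquad\mathbb E_{k-1}x_kx_k^\top\succeq\mu_0P_{a_k},\qquad|x_k|,|\vartheta|,|\theta^*|\le B.$$

*For $\gamma\le\gamma_0$, $J\ge C\log(1/\gamma)$ and any random $\tau\le n$,*

$$d_C\big(\sqrt{2/\gamma}\,(\hat\theta_\tau-\theta^*)\big)\le C\sqrt\gamma\log(1/\gamma)+Cne^{-c/\gamma}+\mathbb P(\tau<\sigma_J).$$

*Here the constants depend only on $d,B,\mu_0$ and the subspaces.*

The covariate condition holds automatically for a finite set of nonzero arms. For the Bradley–Terry model, take $x=e_i-e_j$ in the space of rating vectors with sum zero. Then $F_k$ is the Elo update. A sweep ends when the pairs that have played $b$ games in it form a connected graph. Ratings recomputed from the last game to the first thus obey the same Gaussian approximation under every matchmaking rule that completes $J$ sweeps.

## 6 Lower bounds

Consider the linear model $y_k=x_{a_k}^\top\theta+\varepsilon_k$ with independent standard normal errors and

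$$x_1=(1,0)^\top,\qquad x_2=(0,1)^\top,\qquad x_3=(1,1)^\top.$$

A *batched rule* uses one action in each batch of $b$ steps. It chooses this action from the past data, and never uses the same action in two consecutive batches. After $n=2Jb$ steps, every batched rule has completed exactly $J$ sweeps, and $\sum_{k\le n}x_{a_k}x_{a_k}^\top\succeq n\mathbf I_2/6$.

**Theorem 6.1** (Price of adaptivity)**.** *Let $0<\gamma\le1$, $J\ge1$ and $n=2Jb$. Let $\tilde\theta$ be any function of $(a_k,y_k)_{k\le n}$ and of independent randomness. There are a batched rule and a parameter $\theta$ with $|\theta|\le\sqrt\gamma$ under which*

$$d_C\big(\sqrt{2/\gamma}\,(\tilde\theta-\theta)\big)\ge e^{-16J}.$$

**Remark** (Comparison with the upper bound)**.** Under batched rules the least-squares estimate has mean error $O(n^{-1/2})=O(\sqrt\gamma)$. Started there, backward SGD has error at most $C\sqrt\gamma\log(1/\gamma)+C\rho^{J/2}$. Its exponential dependence on $J$ is thus optimal among all estimators, up to the constant in the exponent. An error of $n^{-\alpha}$ forces $n\gamma\ge(\alpha/8)\log n$. Adaptivity is the cause. If the actions are fixed in advance and $J\ge6$, least squares plus independent Gaussian noise has exactly the law $\mathcal N(\theta,\gamma\mathbf I_2/2)$.

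**Proposition 6.2** (The order and the rate)**.**

*(a) There is a one-dimensional linear Gaussian experiment satisfying Assumptions 2.1–2.3 with $N=1$, $\mu=1$ and $L=4$ in which forward SGD has $\limsup_nd_W((\theta_n-\theta^*)/s)>1/4$. Such an experiment exists for every $\gamma\le1/4$.*

*(b) For $0<\kappa\le1$, there is an i.i.d. experiment satisfying Assumptions 2.1–2.3, with $V_1=\mathbb R(1,0)$ and $V_2=\mathbb R(-1,\kappa)$, in which*

$$d_W\big((\hat\theta_\infty-\theta^*)/s\big)\ge\min\{1/8,\ \sqrt\gamma/(34\kappa)\}\qquad(\gamma\le\gamma_0).$$

*The numbers $L,\mu,M_p$ do not depend on $\kappa$.*

Part (b) shows that the rate $\sqrt\gamma$ is optimal, and that its constant must depend on the angles between the subspaces.

## A Technical Appendices

### A.1 Proof of the Bound on the Total Influence

The argument is deterministic. Consider a finite sequence of actions $a_k$ and sets $\mathcal H_k$ of symmetric matrices $G$ with $0\preceq G\preceq LP_{a_k}$. Call it *admissible* if $\sum_{k\in I}G_k\succeq\mu bP_a$ for every set $I$ of $b$ successive uses of an action $a$ and every selection $G_k\in\mathcal H_k$. Admissibility is preserved by restricting to a time interval, and by deleting all uses of one action.

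A *path* is a sequence $v_k=(\mathbf I_d-\gamma G_k)v_{k-1}$, $1\le k\le n$, with $G_k\in\mathcal H_k$. Define

$$\ell(v)=\gamma\sum_k|G_kv_{k-1}|,\qquad\mathcal E(v)=\Big(\gamma\sum_kv_{k-1}^\top G_kv_{k-1}\Big)^{1/2}.$$

Thus $\ell(v)$ is the length of the path. Since $\gamma L\le1$, the norms $|v_k|$ do not increase, and

$$\mathcal E(v)^2\le|v_0|^2-|v_n|^2.\tag{3}$$

Put $w_k=\gamma\sup|P_{a_k}v_{k-1}|$, where the supremum is over all paths with $|v_0|\le1$. Note that $1\le\gamma b\le2$.

**Lemma A.1.** *For every admissible sequence, (i) $\ell(v)\le C\mathcal E(v)$ for all paths, and (ii) $\sum_kw_k\le C$.*

*Proof.* We use induction on the size of a set $\mathcal S$ that contains all the actions used. The case $\mathcal S=\emptyset$ is trivial. Let $C'$ be a constant valid for all proper subsets of $\mathcal S$. The component of $v_0$ orthogonal to $V_{\mathcal S}=\sum_{a\in\mathcal S}V_a$ affects none of the quantities, so we take $v_0\in V_{\mathcal S}$.

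*Step 1: one action is rare.* Suppose that some $a\in\mathcal S$ is used at a set $I$ of at most $b$ times. For $i\in I$, put $z_i=\gamma G_iv_{i-1}$. By Cauchy–Schwarz,

$$D:=\sum_{i\in I}|z_i|\le\sqrt{2L}\,\mathcal E(v).$$

Let $Q_{k,i}$ be the ordered product of the matrices $\mathbf I_d-\gamma G_j$ over $i<j\le k$, $j\notin I$. Put $v^{(0)}_k=Q_{k,0}v_0$ and $v^{(i)}_k=Q_{k,i}z_i\mathbf 1_{k\ge i}$. Then

$$v=v^{(0)}-\sum_{i\in I}v^{(i)}.\tag{4}$$

From its starting time, each term is a path of an admissible sequence with actions in $\mathcal S\setminus\{a\}$.

Let $\ell'$ and $\mathcal E'$ be the seminorms obtained by restricting the sums to $k\notin I$. By (3), $\mathcal E'(v^{(i)})\le|z_i|$. By (4), $\mathcal E'(v^{(0)})\le\mathcal E(v)+D$. The induction hypothesis gives

$$\ell(v)=D+\ell'(v)\le D+C'(\mathcal E(v)+2D)\le C\mathcal E(v).$$

For (ii), the times in $I$ contribute at most $\gamma b\le2$. If $|v_0|\le1$, then $|z_i|\le\gamma L$. So for $k\notin I$, (4) gives

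$$w_k\le w_k^{(0)}+\gamma L\sum_{i\in I,\,i<k}w_k^{(i)},$$

where $w^{(i)}_k$ are the weights of the sequence that starts after time $i$ and omits $a$. These times contribute at most $C'(1+2L)$.

*Step 2: length controls the starting vector.* Suppose that a path satisfies (i) and uses action $a$ at least $b$ times. Let $I$ be the first $b$ uses. Since $|v_{k-1}-v_0|\le\ell(v)$,

$$\sqrt\mu\,|P_av_0|\le\Big(\gamma\sum_{k\in I}v_0^\top G_kv_0\Big)^{1/2}\le\mathcal E(v)+\sqrt{2L}\,\ell(v)\le C\mathcal E(v).\tag{5}$$

*Step 3: the general case.* Cut the sequence into consecutive blocks. A block ends as soon as every action of $\mathcal S$ has been used at least $b$ times in it. The last block may be incomplete. In every block some action is used at most $b$ times, so Step 1 applies to it.

On $V_{\mathcal S}$ we have $\sum_{a\in\mathcal S}|P_av|^2\ge c|v|^2$. On a complete block, (5) therefore gives $|v_{\rm start}|\le C\mathcal E_{\rm block}$. By (3), $|v_{\rm end}|\le(1-c)|v_{\rm start}|$ for every selection of matrices. Summing the bounds of Step 1 as a geometric series gives (ii), and also $\ell(v)\le C|v_0|$.

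If the first block is complete, then $|v_0|\le C\mathcal E(v)$ and (i) follows. Otherwise (i) is Step 1. ∎

*Proof of Theorem 3.1.* Take $\mathcal H_k=\{\nabla^2g_k(t):t\in\mathbb R^d\}$. After transposition the two definitions of $w_k$ agree. Lemma A.1(ii) then bounds all partial sums of the $w_k$.

Now consider a path over one sweep. It satisfies Lemma A.1(i), so (5) applies to each action used at least $b$ times. The subspaces of these actions span $\mathbb R^d$, and there are finitely many possible spanning families. Hence $|v_{\rm start}|\le C\mathcal E(v)$, and (3) gives $|v_{\rm end}|\le\rho|v_{\rm start}|$. It follows that $\|D\Phi_{\sigma_J}\|\le\rho^J$ everywhere. ∎

### A.2 Proof of Almost Sure Convergence

By (2),

$$|\Phi_k(\theta)-\Phi_{k-1}(\theta)|\le w_k|\nabla g_k(\theta)|\le w_k(|Z_k|+L|\theta-\theta^*|).$$

We have $\sum w_k\le\Lambda$ and $\mathbb E\sum w_k|Z_k|\le\Lambda M_p$. Hence $\Phi_n$ converges locally uniformly almost surely. The same holds for $\Phi_{k,n}$, for every $k$.

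If the subspaces used infinitely often span $\mathbb R^d$, every $\sigma_J$ is finite. Then $\Phi_\infty$ is $\rho^J$-Lipschitz for all $J$, so it is constant.

Otherwise, after some time $k$ all gradients lie in a proper subspace. The map $\Phi_{k,\infty}$ preserves the orthogonal component, so it is not constant. The map $\Phi_k$ is injective because $\gamma L<1$. Hence $\Phi_\infty=\Phi_k\circ\Phi_{k,\infty}$ is not constant. This proves Theorem 2.4. ∎

### A.3 Proof of the Nagaev-type Inequality

We include the classical argument [Nagaev, 1979] in its martingale form.

**Lemma A.2.** *Let $X_j$ be real martingale differences with $\sum\mathbb E_{j-1}X_j^2\le V$ and $\sum\mathbb E_{j-1}|X_j|^p\le B$, for constants $V$ and $B$. Then, for $u>0$,*

$$\mathbb P\Big(\sup_n\sum_{j\le n}X_j>u\Big)\le(1+e)2^pBu^{-p}+e\exp\Big(-\frac{u^2}{2e^pV}\Big).$$

*Proof.* Put $y=u/2$. We may assume that $y^p>B$. The probability that some $X_j$ exceeds $y$ is at most $By^{-p}$. For $t>0$ and $x\le y$,

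$$e^{tx}-1-tx\le\tfrac12e^pt^2x^2+|x|^py^{-p}e^{ty},$$

as one sees by separating the cases $tx\le p$ and $tx>p$. Apply the maximal inequality for nonnegative supermartingales to the exponential of the partial sums of $t\min(X_j,y)$. The partial sums of $\min(X_j,y)$ exceed $u$ with probability at most

$$\exp\big(-tu+e^pt^2V/2+By^{-p}e^{ty}\big).$$

With $t=\min\{u/(e^pV),\,y^{-1}\log(y^p/B)\}$, this is at most $e^{1-ty}$. ∎

*Proof of Theorem 4.1.* Conditionally on $\mathcal F_k$, the steps after time $k$ satisfy the same assumptions. It therefore suffices to treat $\Xi_0$. Define the linearized backward iterates by $U_{n,n}=0$ and

$$U_{k-1,n}=(\mathbf I_d-\gamma H_k)U_{k,n}-\gamma Z_k.$$

Explicitly,

$$U_{k,n}=-\gamma\sum_{j=k+1}^n(\mathbf I_d-\gamma H_{k+1})\cdots(\mathbf I_d-\gamma H_{j-1})Z_j.$$

This is a martingale in $n$. Apply Theorem 3.1 to the steps after time $k$. The $j$-th increment has norm at most $w_{k,j}|Z_j|$, where the weights $w_{k,j}\le\gamma$ are predictable and $\sum_jw_{k,j}\le\Lambda$.

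Put $\xi_k=\sup_n|U_{k,n}|$. Lemma A.2, applied to each coordinate with $V=\gamma\Lambda M_p^2$ and $B=\gamma^{p-1}\Lambda M_p^p$, gives

$$\mathbb P(\xi_k>t\mid\mathcal F_k)\le C\gamma^{p-1}t^{-p}+Ce^{-ct^2/\gamma}.\tag{6}$$

For bounded scores, the Azuma–Hoeffding inequality gives (6) without its first term.

The vector $F_k(\theta^*+U_{k,n})-(\theta^*+U_{k-1,n})$ lies in $V_{a_k}$ and has norm at most $\gamma L|U_{k,n}|$. Telescope $\Phi_k(\theta^*+U_{k,n})$ from $k=0$ to $k=n$, and use (2). This gives

$$\Xi_0\le\xi_0+L\sum_{k\ge1}w_k\xi_k.$$

The coefficient of $\xi_k$ is $\mathcal F_k$-measurable, and the coefficients sum to at most $\Lambda'=1+L\Lambda$. Write $\xi_k\le t+(\xi_k-t)_+$. Markov's inequality yields

$$\mathbb P(\Xi_0>2\Lambda't)\le t^{-1}\sup_k\operatorname{ess\,sup}\mathbb E_k(\xi_k-t)_+.$$

For $t\ge\sqrt\gamma$, integrating (6) bounds the right side by $C\gamma^{p-1}t^{-p}+Ce^{-ct^2/\gamma}$. For smaller $t$ the claim holds after enlarging $C$. Integrating the tail gives the bound on the mean. ∎

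### A.4 Proof of the One-step Estimate

We drop the index $k$. Put $\zeta=\sqrt{2\gamma}\,Z$ and $\beta(y)=y-T(y)\in V_{a_k}$. By Assumption 2.1,

$$\|D\beta\|\le\gamma L,\qquad|\beta(y)-\zeta|\le\gamma L|y|,\qquad|\beta(y)-\zeta-\gamma Hy|\le L\gamma^{3/2}|y|^2.$$

For $0\le t\le1$, the map $y\mapsto y-t\beta(y)$ is a diffeomorphism. Let $y_t(z)$ be its inverse. The fundamental theorem of calculus and a change of variables give

$$\int[u(Ty)-u(y)]\varphi(y)\,dy=-\int\nabla u(z)^\top\mathcal I(z)\,dz,\qquad\mathcal I(z)=\int_0^1\beta(y_t)\varphi(y_t)\det Dy_t\,dt.$$

Set $\mathcal D_k=\mathbb E_{k-1}\mathcal I$. We bound it in three parts, using the event $E=\{|\zeta|\le1/R\}$. The fourth moment gives

$$\mathbb E_{k-1}\big[(|\zeta|+|\zeta|^2+\gamma)\mathbf 1_{E^c}\big]\le C\gamma^2R^3.\tag{7}$$

*Large steps.* Undoing the change of variables shows that $\int|\mathcal I|\le|\zeta|+C\gamma$. By (7), the contribution of $E^c$ has $L^1(dz)$ norm at most $C\gamma^2R^3$.

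*Large $z$.* On $E$, the inequality $|z|>R$ forces $|y_t(z)|>R/2$. This region contributes at most

$$C\,\mathbb E\big[(1+|Y|)\mathbf 1_{|Y|>R/2}\big]\le Ce^{-R^2/16}=C\gamma^2$$

in $L^1(dz)$.

*The main region.* On $E$, let $|z|\le R$. Put $r=|\zeta|+\sqrt\gamma$ and $q=1+|z|$. Then $rq\le C$ and $|y_t|\le Cq$, so $|y_t-z|\le|\beta(y_t)|\le Cr$. Consequently,

$$\beta(y_t)=\zeta+\gamma Hz+O(r^3q^2).$$

Also $\log\det Dy_t=O(\gamma)$ and $\beta(y_t)=\zeta+O(\gamma q)$. The logarithm of $\varphi(y_t)\det Dy_t/\varphi(z)$ therefore equals $-tz^\top\zeta+O(r^2q^2)$, which is bounded. Hence

$$\varphi(y_t)\det Dy_t=\varphi(z)\big[1-tz^\top\zeta+O(r^2q^2)\big].$$

Multiplying and integrating over $t$, we obtain

$$\mathcal I(z)=\varphi(z)\Big[\zeta+\gamma Hz-\tfrac12\zeta\zeta^\top z+O(r^3q^2)\Big].$$

By Assumption 2.2, the first three terms together have conditional mean zero. Their expectation over $E$ is thus minus their expectation over $E^c$, which is $O(\gamma^2R^3q)$ by (7). Finally, $\mathbb E_{k-1}r^3\le C\gamma^{3/2}$. This proves Lemma 3.2. ∎

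### A.5 Proof of the Berry–Esseen Inequality

*Proof of Proposition 3.3.* Let $f$ be $C^1$ with bounded gradient. Apply Lemma 3.2 to $u=f\circ\Psi_{k-1}$. Since $\mathcal D_k$ takes values in $V_{a_k}$, (2) gives

$$|\nabla u(z)^\top\mathcal D_k(z)|\le\gamma^{-1}w_k\,|\nabla f(\Psi_{k-1}z)|\,|\mathcal D_k(z)|.$$

The event $\{k\le\sigma\}$ belongs to $\mathcal F_{k-1}$. Summing over $k$ and using Theorem 3.1,

$$|\mathbb Ef(\Psi_\sigma Y)-\mathbb Ef(Y)|\le C\sqrt\gamma\,\mathbb E\sum_{k\le\sigma}w_k|\nabla f(\Psi_{k-1}Y)|(1+|Y|^2)\mathbf 1_{|Y|\le R}+C\gamma R^3\|\nabla f\|_\infty.\tag{8}$$

If $\|\nabla f\|_\infty\le1$, the right side is at most $C\sqrt\gamma$. Approximating Lipschitz functions by smooth ones proves the bound on $d_W$.

For $d_C$ we use a recursive argument in the style of Bolthausen [1982] and Götze [1991]. Let $\delta\le1$ be the supremum of $d_C(\Psi_\sigma Y)$ over all bounded stopping times.

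For a convex set $K$ and $\epsilon>0$, let $K^\epsilon$ be its closed $\epsilon$-neighborhood. Let $K^{-\epsilon}$ be the set of centers of closed $\epsilon$-balls contained in $K$. Both sets are convex. The Gaussian perimeter bound of Ball [1993] gives $\mathbb P(Y\in K^\epsilon\setminus K^{-\epsilon})\le C\epsilon$, with $C$ depending only on $d$.

Composing $\operatorname{dist}(\cdot,K)/\epsilon$ with a smooth cutoff that is constant near zero gives a $C^1$ function $f_K$ with

$$\mathbf 1_K\le f_K\le\mathbf 1_{K^\epsilon},\qquad|\nabla f_K|\le2\epsilon^{-1}\mathbf 1_{K^\epsilon\setminus K}.$$

Thus every bounded stopping time $\sigma'$ satisfies

$$\mathbb E|\nabla f_K(\Psi_{\sigma'}Y)|\le C(1+\delta/\epsilon).\tag{9}$$

For $0\le t<\Lambda$, put

$$\sigma(t)=\sigma\wedge\inf\{k\ge0:w_1+\dots+w_{k+1}>t\}.$$

This is a stopping time, because $w_{k+1}$ is $\mathcal F_k$-measurable. For any nonnegative sequence $X_k$ we have $\sum_{k\le\sigma}w_kX_{k-1}\le\int_0^\Lambda X_{\sigma(t)}\,dt$. Hence (8) and (9) give

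$$|\mathbb Ef_K(\Psi_\sigma Y)-\mathbb Ef_K(Y)|\le C_1\sqrt\gamma R^2(1+\delta/\epsilon)+C\gamma R^3/\epsilon.$$

Apply this to $K$ and to $K^{-\epsilon}$, noting that $f_{K^{-\epsilon}}\le\mathbf 1_K\le f_K$. We get

$$\delta\le C\epsilon+C_1\sqrt\gamma R^2(1+\delta/\epsilon)+C\gamma R^3/\epsilon.$$

The choice $\epsilon=2C_1\sqrt\gamma R^2$ yields $\delta\le C\sqrt\gamma R^2$. ∎

*Proof of Theorem 3.4.* We may assume that $\eta<\infty$. On $\mathcal A$ we have $W=\Psi_{\sigma_J}W'$, where

$$W'=\frac{\Phi_{\sigma_J,\tau}(\vartheta)-\theta^*}s,\qquad|W'|\le\frac{|\vartheta-\theta^*|+\Xi_{\sigma_J}}s.$$

This holds for each outcome, whatever the dependence of $\tau$ and $\vartheta$ on the data. Splitting according to the value of $\sigma_J$, Theorem 4.1 gives $\mathbb E[\Xi_{\sigma_J}\mathbf 1_{\sigma_J<\infty}]\le C\sqrt\gamma$. Theorem 3.1 now implies

$$\mathbb E\big[|W-\Psi_{\sigma_J}Y|\mathbf 1_{\mathcal A}\big]\le C\eta.\tag{10}$$

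Apply Proposition 3.3 to $\sigma_J\wedge n$. Using (10) and the sets $K^{\pm t}$, we obtain for every $t>0$

$$d_C(W)\le C\sqrt\gamma\log(1/\gamma)+Ct+C\eta/t+\mathbb P(\mathcal A^c)+\mathbb P(n<\sigma_J<\infty).$$

Let $n\to\infty$ and take $t=\sqrt\eta$.

If $\mathbb P(\mathcal A)=1$, the Wasserstein bound of Proposition 3.3 passes from $\sigma_J\wedge n$ to $\sigma_J$ for bounded Lipschitz functions. It extends to all Lipschitz functions by truncation. Combining it with (10) finishes the proof. ∎

### A.6 Proof for the Logistic Model

We construct an experiment that satisfies Assumptions 2.1–2.3 and gives the same output with high probability.

First, let $\tilde\psi$ agree with $\psi$ on $|t|\le B(3B+1)$ and satisfy $\tilde\psi''=\max(\psi'',c_0)$. Here $c_0$ is the minimum of $\psi''$ on that interval.

Next, put $b'=\lfloor b/3\rfloor$. Call a set of $b'$ successive uses of an action $a$ *bad* if the inequality $\sum x_kx_k^\top\succeq\mu_0b'P_a/2$ fails over it. Fix the time of the first of these uses. The sum of $x_kx_k^\top-\mathbb E_{k-1}x_kx_k^\top$ over them is a martingale with at most $b'$ bounded increments, all supported on $V_a$. Apply the Azuma–Hoeffding inequality to each entry and take a union bound. A bad set occurs by time $n$ with probability at most $Cne^{-c/\gamma}$.

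Let $\sigma$ be the minimum of $n$ and the first time at which a bad set is completed. For $k\le\sigma$, use the loss with $\tilde\psi$ in place of $\psi$. For $k>\sigma$, use

$$\tfrac12|P_{a_k}(\theta-\theta^*-\varepsilon_k)|^2,$$

where the $\varepsilon_k$ are new independent vectors of random signs. Keep the original actions up to time $n$, and continue them arbitrarily.

Any $b$ successive uses of an action include $b'$ uses strictly before $\sigma$ or $b'$ uses strictly after it. The new experiment therefore satisfies Assumption 2.3 with a constant $\mu$. It also satisfies Assumptions 2.1 and 2.2, and its scores are bounded.

By Theorem 4.1, its variables $\Xi_0,\dots,\Xi_{n}$ are all at most 1, except with probability $Cne^{-c/\gamma}$. Since the maps are 1-Lipschitz, every backward trajectory started from $\vartheta$ at a time $\tau\le n$ then stays within $2B+1$ of $\theta^*$. Along such a trajectory $\tilde\psi'=\psi'$. If in addition there is no bad set, the two outputs coincide.

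Corollary 5.1 now follows from Theorem 3.4, because $\eta\le C\gamma$ for $J\ge C\log(1/\gamma)$. ∎

### A.7 Proof of the Lower Bounds

*Proof of Theorem 6.1.* We show that one batch can be removed at the cost of multiplying the error by a constant. Put $K=2J$ and $h=1/(16K\sqrt b)$, and let

$$\Theta=h\{0,\ \pm(1,0),\ \pm(0,1),\ \pm(1,-1)\}.$$

These seven points have norm at most $\sqrt\gamma$. We need two facts about them.

First, for distinct actions $a,a'$ and $\theta\in\Theta$, there is $\theta'\in\Theta$ with

$$x_a^\top\theta'=x_a^\top\theta,\qquad x_{a'}^\top\theta'=0.\tag{11}$$

Indeed $x_a^\top\theta\in\{0,\pm h\}$, and $x_a$ takes all three values on the points of $\Theta$ orthogonal to $x_{a'}$.

Second, fix a rule $\pi$ with at most $K$ batches, and $\theta,\theta'\in\Theta$. Under $\mathbb P_{\theta,\pi}$, the log-likelihood ratio of $\theta$ to $\theta'$ is $\sum\alpha_k\varepsilon_k+\frac12\sum\alpha_k^2$. Here $\alpha_k=x_{a_k}^\top(\theta-\theta')$ is predictable, and $\sum\alpha_k^2\le4Kbh^2=1/(64K)$. By the exponential martingale inequality, it exceeds 1 with probability at most $\lambda=e^{-8K}$. So for every $[0,1]$-valued statistic $X$,

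$$\mathbb E_{\theta,\pi}X\le e\,\mathbb E_{\theta',\pi}X+\lambda.\tag{12}$$

Let $q(\theta)=\mathbb P(x_1^\top(\theta+sY)>0)$. For $0\le j\le K$, define

$$\epsilon_j=\inf_\phi\ \sup_{\pi,\ \theta\in\Theta}|\mathbb E_{\theta,\pi}\phi-q(\theta)|.$$

The infimum is over $[0,1]$-valued statistics of the first $j$ batches, and $\pi$ ranges over batched rules. We claim that

$$\epsilon_{j-1}\le40\epsilon_j+7\lambda.\tag{13}$$

Take a statistic $\phi$ of $j$ batches with error $\epsilon$. For each history $\omega$ of $j-1$ batches, let $a(\omega)$ and $a'(\omega)$ be two distinct permitted next actions. Let $u(\omega,\theta)$ and $u'(\omega,\theta)$ be the conditional expectations of $\phi$ after these two choices.

Fix $\theta$. Any rule $\pi$ for the first $j-1$ batches can be continued with the action that gives the larger of $u(\omega,\theta)$ and $u'(\omega,\theta)$. It can also be continued with the action that gives the smaller. Both continuations are batched rules, so

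$$\mathbb E_{\theta,\pi}|u(\omega,\theta)-u'(\omega,\theta)|\le2\epsilon.\tag{14}$$

The function $u$ depends on $\theta$ only through $x_{a(\omega)}^\top\theta$, and $u'$ only through $x_{a'(\omega)}^\top\theta$. By (11),

$$|u(\omega,\theta)-u'(\omega,0)|\le\sum_{\theta'\in\Theta}|u(\omega,\theta')-u'(\omega,\theta')|.$$

Also $|\mathbb E_{\theta,\pi}u(\omega,\theta)-q(\theta)|\le\epsilon$. By (12) and (14), the statistic $u'(\omega,0)$ has error at most $\epsilon+7(2e\epsilon+\lambda)$. Since $1+14e<40$, this proves (13).

Iterating (13) gives $\epsilon_0\le40^K(\epsilon_K+\lambda)$. With no data, $\phi$ is a constant. Compare the parameters $\pm(h,0)$ and note that $h/s\ge1/(16K)$. This gives

$$\epsilon_0\ge\mathbb P(0<x_1^\top Y\le h/s)\ge\frac1{48K}.$$

Therefore, for $K\ge2$,

$$\epsilon_K\ge\frac{40^{-K}}{48K}-e^{-8K}>e^{-8K}.$$

Finally, let $\phi$ be the conditional probability that $x_1^\top\tilde\theta>0$ given the data. Its error is a difference of probabilities of a half-space, so it is at most the worst-case value of $d_C((\tilde\theta-\theta)/s)$. ∎

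*Proof of Proposition 6.2.* (a) Take $\theta^*=\theta_0=0$ and $g_k(\theta)=\frac12(\varepsilon_k-x_k\theta)^2$, with standard normal $\varepsilon_k$. Choose $x_k=1$ if the forward iterate $\theta_{k-1}$ is nonnegative, and $x_k=2$ otherwise.

We have $\mathbb E\theta_k^2\le(1-\gamma)^2\mathbb E\theta_{k-1}^2+4\gamma^2$, so $\mathbb E\theta_k$ is bounded. With $f(t)=t_+-4t_-$,

$$\mathbb E\theta_k-\mathbb E\theta_{k-1}=-\gamma s\,\mathbb Ef(\theta_{k-1}/s).$$

The Cesàro means of $\mathbb Ef(\theta_k/s)$ therefore tend to zero. But $f$ is 4-Lipschitz and $\mathbb Ef(Y)=-3/\sqrt{2\pi}$. Hence the upper limit of the distance is at least $3/(4\sqrt{2\pi})>1/4$.

(b) Choose the actions independently and uniformly from $x_1=(1,0)^\top$ and $x_2=(-1,\kappa)^\top$. Let $\theta^*=0$ and

$$\nabla g_k(\theta)=x_{a_k}\big(m(x_{a_k}^\top\theta)-\varepsilon_k\big),\qquad m(t)=t+\tfrac12\log\cosh t,$$

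where the $\varepsilon_k$ are independent random signs. The assumptions hold because $m'\in[1/2,3/2]$, $m'(0)=1$ and $|m''|\le1/2$.

The limit $\hat\theta_\infty$ is integrable by Theorem 4.1. It equals $F_1$ applied to a copy of itself that is independent of $F_1$. Since $x_1$ and $x_2$ are linearly independent, $\mathbb Em(x_a^\top\hat\theta_\infty)=0$ for $a=1,2$. Write $W=(W_1,W_2)=\hat\theta_\infty/s$. Adding the two equations gives

$$-\kappa s\,\mathbb EW_2\ge\tfrac12\mathbb E\log\cosh(sW_1)\ge\frac{s^2}6\,\mathbb E\min(W_1^2,1).$$

The function $\min(t^2,1)$ is 2-Lipschitz, and its standard normal mean exceeds $1/2$. So if $d_W(W)\le1/8$, the last expectation is at least $1/4$. In that case

$$d_W(W)\ge|\mathbb EW_2|\ge\frac s{24\kappa}\ge\frac{\sqrt\gamma}{34\kappa}.\qquad∎$$
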